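# Consistent Feature Selection under Measurement Noise in Polynomial Time from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nilsson, Peña, Björkegren and Tegnér (2007) proved that, for strictly positive distributions on $n$ features, the minimal feature set optimal for classification can be found with $n+1$ evaluations of a risk criterion. Their theorem does not bound the sample size, and we show that on their class it must be exponential in $n$. We then consider the reason they give for positivity, namely measurement noise. For bounded signals observed through any strictly positive additive noise, and any fixed risk gap $\eta$, the set can be recovered exactly from $O(\log n)$ samples in total time polynomial in $n$. No sparsity is assumed: we prove that noise forces it. For Gaussian, Bernoulli and similar noise, the largest possible size of the set is $\Theta(\eta^{-2})$, the statistical query complexity is $n^{\Theta(\eta^{-2})}$, and the optimal sample size for large $n$ is $\eta^{-2}\log n$ up to powers of $\log(1/\eta)$.

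**Keywords:** learning theory, relevance, classification, measurement noise, sample complexity

## 1. Introduction

Feature selection (FS) asks which of the measured variables a classifier needs. In the MINIMAL-OPTIMAL problem, the goal is the smallest feature set $S^*$ on which the Bayes risk is attained. Nilsson et al. (2007, Theorem 11) solved it asymptotically for strictly positive distributions. Their method deletes each feature in turn, and retains it if the estimated risk rises by more than a threshold. The threshold must lie below the *gap* $\eta$, the smallest increase in risk caused by deleting a member of $S^*$.

This method is polynomial in the number of criterion evaluations. Each evaluation, however, estimates a Bayes risk in dimension $n-1$ or $n$. No better criterion removes this difficulty: with binary features and a constant gap, strict positivity still leaves a problem requiring $\Omega(2^{n/2})$ samples (Proposition 11).

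Nilsson et al. justify positivity by the presence of measurement noise. We show that noise implies much more than positivity. If $\Delta_i$ is the increase in Bayes risk when feature $i$ is deleted, then $\sum_i\Delta_i^2$ is bounded by a constant depending only on the noise, for all the usual noise models. The underlying signals need only be bounded, and may depend on each other and on the label in any way. So the gap condition already present in their theorem bounds $|S^*|$ independently of $n$. This turns asymptotic consistency into exact recovery in polynomial time from $O(\log n)$ samples.

We also determine the dependence on the gap. The table gives the bounds for fixed Gaussian or Bernoulli noise, small $\eta$ and large $n$.

| Quantity | Upper bound | Lower bound |
|---|---|---|
| Largest size of $S^*$ | $O(\eta^{-2})$ | $\Omega(\eta^{-2})$ |
| Time, Algorithm 1 | $n^{O(\eta^{-2})}$ | $n^{\Omega(\eta^{-2})}$ for statistical query methods |
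| Samples, Algorithm 1 | $e^{O(\eta^{-2})}+O(\eta^{-4}\log n)$ | $e^{\Omega(\eta^{-2})}+\Omega(\eta^{-2}\log n)$ |
| Samples, Algorithm 2 | $e^{\tilde O(\eta^{-2})}+\tilde O(\eta^{-2})\log n$ | the same |

Here $\tilde O$ hides powers of $\log(1/\eta)$. The sample lower bound holds for all methods.

## 2. Preliminaries

We observe $l$ independent copies of $(X,Y)$, where $X=(X_1,\dots,X_n)$ and $Y\in\{-1,+1\}$ have joint density $f(x,y)$. Each feature takes values in $\mathbb R$ with Lebesgue measure, or in a finite set with counting measure. Feature sets are subsets of $[n]=\{1,\dots,n\}$, and $X_S$ is the subvector indexed by $S$. We use the inequalities of Hoeffding, Bernstein and McDiarmid in their standard forms (Boucheron et al., 2013).

### 2.1 Distribution Classes

A distribution has *no ties* if $P(Y=1\mid X)\ne1/2$ almost surely. It is *strictly positive* if, in addition, $f(x)>0$ almost everywhere on its domain. To describe measurement noise, we specify the possible laws of a single measurement.

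**Definition 1 (noisy distribution)** *Let $\mathcal K$ be a set of densities for one feature. A distribution is $\mathcal K$-noisy if there is a latent variable $\Lambda$ that determines $Y$, and given which $X_1,\dots,X_n$ are independent with densities $p_i(\cdot\mid\Lambda)\in\mathcal K$.*

The law of $\Lambda$ is unrestricted. In the additive model $X=X^0+\varepsilon$, where the noise coordinates are independent of each other and of $(X^0,Y)$, we take $\Lambda=(X^0,Y)$.

**Definition 2** *The family $\mathcal K$ is overlapping if it is compact in $L^1$ and there is a density $q$ such that every $p\in\mathcal K$ is positive almost everywhere on $\{q>0\}$. It is regular if, in addition, there are constants $\kappa,\Gamma,C_0$ such that*

1. *$\int q^2/p\le\kappa$ for all $p\in\mathcal K$ (so that $\kappa\ge1$);*
2. *all members of $\mathcal K$ lie below one function of integral $\Gamma$;*
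3. *for $0<t\le1$, $\mathcal K$ contains an $L^1$ $t$-net of size at most $\exp(C_0t^{-C_0})$.*

Suppose that $|X_i^0|\le A$, and let $\mathcal K$ consist of the corresponding shifts of the noise density. Translation is continuous in $L^1$, so *every* strictly positive noise density gives an overlapping family. The family is regular if the noise density also has bounded variation and is bounded away from zero on compact sets; one may take $q$ uniform on $[0,1]$. For $N(0,\sigma^2)$ noise, taking $q$ to be the noise density gives $\kappa=e^{A^2/\sigma^2}$. Exponential noise also gives a regular family, although the data need not then be strictly positive.

For binary features flipped with probability $\rho\in(0,1/2)$, the uniform $q$ gives $\kappa=1/(4\rho(1-\rho))$. Every binary distribution with $f(x,y)>0$ arises in this way for some $\rho$, because the inverse of the flipping operator tends to the identity as $\rho\to0$. The noise level is thus a quantitative form of positivity.

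Our algorithms may depend on $\mathcal K$. The letters $c,C$ denote positive constants that depend only on $\mathcal K$ and may change between occurrences.

### 2.2 Classifiers and Risk

Let $h_S=E[Y\mid X_S]$ and $g_S=\operatorname{sgn}h_S$, with $\operatorname{sgn}0=1$. The Bayes risk on $S$ is $R(S)=P(g_S\ne Y)$. For $S=[n]$ we write $h$, $g^*$ and $R^*$. Every classifier $g$ satisfies
$$P(g(X)\ne Y)-R^*=E\big[|h|\,1\{g\ne g^*\}\big].\tag{1}$$

### 2.3 Feature Relevance

**Definition 3** *Put $\Delta_i=R([n]\setminus\{i\})-R^*$ and $S^*=\{i:\Delta_i>0\}$. For $0<\eta\le1/2$, the class $\mathcal D(\mathcal K,n,\eta)$ consists of the $\mathcal K$-noisy distributions on $n$ features that have no ties and satisfy $\Delta_i\ge\eta$ for all $i\in S^*$.*

For strictly positive distributions, $S^*$ is the MINIMAL-OPTIMAL set of Nilsson et al. It keeps this meaning under overlapping noise.

**Lemma 4** *Let $\mathcal K$ be overlapping and $f\in\mathcal D(\mathcal K,n,\eta)$. Then $g^*$ is almost surely a function of $X_{S^*}$. Hence $R(S)=R^*$ if $S\supseteq S^*$, and $R(S)\ge R^*+\eta$ otherwise.*

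**Proof** Suppose $g^*(X)=u(X_A)=v(X_B)$ almost surely. Form $X'$ by replacing the coordinates outside $A$ with independent draws from $q$. The law of $X'$ is absolutely continuous with respect to that of $X$, so $u(X_A)=u(X'_A)=v(X'_B)$ almost surely. Fixing a typical value of the new draws shows that $g^*$ is a function of $X_{A\cap B}$.

If $\Delta_i=0$, then (1) and the absence of ties show that $g^*$ is a function of $X_{[n]\setminus\{i\}}$. Intersecting these sets proves the first claim. If $S$ omits some $i\in S^*$, then $R(S)\ge R([n]\setminus\{i\})\ge R^*+\eta$. ■

## 3. The Minimal-Optimal Problem under Noise

Without noise, all $n$ features can have a constant gap, as they do for a parity function. Our first theorem shows that noise rules this out.

**Theorem 5** *If $\mathcal K$ is regular, every $\mathcal K$-noisy distribution satisfies*
$$\sum_{i=1}^n\Delta_i^2\le\kappa R^*(1-R^*).$$
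*In particular, $|S^*|\le\kappa/(4\eta^2)$ on $\mathcal D(\mathcal K,n,\eta)$. If $\mathcal K$ is only overlapping, $|S^*|$ is still bounded on this class by a number depending only on $\mathcal K$ and $\eta$.*

**Proof** Define
$$L_i=\frac{q(X_i)}{p_i(X_i\mid\Lambda)},\qquad \xi_i=L_i-1,\qquad Z=1\{g^*(X)\ne Y\}.$$
Weighting by $L_i$ replaces $X_i$ with an independent draw from $q$. Thus $E[ZL_i]$ is the risk of a randomized classifier that ignores feature $i$, and
$$0\le\Delta_i\le E[Z\xi_i].\tag{2}$$
Given $\Lambda$, the $\xi_i$ are independent with mean zero. In the regular case their conditional variances are at most $\kappa$. They are therefore orthogonal, and Bessel's inequality gives $\sum_i(E[Z\xi_i])^2\le\kappa\operatorname{Var}Z=\kappa R^*(1-R^*)$.

In the overlapping case, the functions $p\mapsto\int(q-Bp)^+$ are continuous on $\mathcal K$ and decrease to zero as $B\to\infty$. By Dini's theorem, some $B$ makes them uniformly at most $\eta/2$. Put $L_i'=\min(L_i,B)$ and $\xi_i'=L_i'-E[L_i'\mid\Lambda]$. Then $\xi_i\le\xi_i'+(L_i-L_i')$ and $E[L_i-L_i']\le\eta/2$. By (2), $E[Z\xi_i']\ge\eta/2$ for $i\in S^*$. The $\xi_i'$ are centered and orthogonal with variances at most $B$, so Bessel's inequality gives $|S^*|\le B/\eta^2$. ■

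The theorem does not make the posterior sparse. It may still depend on all $n$ features.

### 3.1 Related Work

Consistency results that followed Nilsson et al. include recursive elimination for kernel machines (Dasgupta et al., 2019) and tests for lossless feature selection under smoothness assumptions (Györfi et al., 2023). Sutherland (2026) showed that conditional independence, and hence losslessness in that sense, has no consistent test over all bounded densities. Tran (2026) studies minimax recovery of minimal sufficient attribute sets for discrete data.

Logarithmic dependence on $n$ is well known when the number of relevant features is *assumed* small. Exhaustive search then succeeds (Almuallim and Dietterich, 1991). The closest statistical result is that of Comminges and Dalalyan (2012), who found tight sample conditions for sparse nonparametric regression. Faster algorithms for sparse targets are known for randomly perturbed product distributions (Kalai et al., 2009) and Markov random fields (Chandrasekaran and Klivans, 2025). Here sparsity is a conclusion, and the guarantees hold for every distribution in the class. We know of no earlier result of this kind for MINIMAL-OPTIMAL.

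The use of Bessel's inequality follows the classical bound on the squared influences of a monotone Boolean function (see O'Donnell, 2014). In (2), Bayes optimality takes the place of monotonicity. The next proof applies Markov's polynomial inequality to a one-variable average, a device familiar from Nisan and Szegedy (1994).

### 3.2 Consequences for Soft Classification

Let $b(S)=E(Y-h_S)^2$ be the optimal squared error on $S$. For $T\subseteq U$ we have $b(T)-b(U)=E(h_U-h_T)^2$. Omitting a member of $S^*$ always costs at least $\eta^2$ in squared error. Under noise, these costs nearly add up, whatever other features have been selected. This is the key to the nearly optimal sample size.

**Theorem 6** *Let $\mathcal K$ be regular and $f\in\mathcal D(\mathcal K,n,\eta)$. Put*
$$D=\lceil\ln(1/\eta)\rceil,\qquad\gamma=\frac{\eta^2}{100\kappa D^3}.$$
*Then every $T\subseteq[n]$ satisfies $b(T)-b(T\cup S^*)\ge\gamma\,|S^*\setminus T|$.*

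**Proof** Let $J=S^*\setminus T$, $j=|J|$, $U=T\cup S^*$ and $d=\|h_U-h_T\|_2$. We may assume $j\ge1$. By Lemma 4 we may take $g^*$ to be a function of $X_{S^*}$, so $g^*h_U=E[\,|h|\mid X_U]\ge0$. Consequently
$$|h_U|+|h_T|=|h_U-h_T|\quad\text{on }\{g^*\ne g_T\}.\tag{3}$$
This gives $\eta\le R(T)-R^*=E[|h_U|1\{g^*\ne g_T\}]\le d$, which proves the claim when $j\le D$.

Assume $j>D$, and put $\Xi=\sum_{i\in J}\xi_i$. Then $E\Xi^2\le\kappa j$ and $E[\Xi\mid X_T]=0$. Summing (2), with $Z=(1-Yg^*)/2$, gives
$$2j\eta\le-E[Yg^*\Xi]=-E[(Y-h_T)g^*\Xi]-E[h_T(g^*-g_T)\Xi].\tag{4}$$
By (3) and Cauchy–Schwarz, the last term has absolute value at most $2d\sqrt{\kappa j}$.

The other expectation is the coefficient $a_1$ of the polynomial
$$G(t)=E\Big[(Y-h_T)g^*(X)\prod_{i\in J}(1+t\xi_i)\Big]=\sum_{r=0}^ja_rt^r.$$
For $0\le t\le1$, let $X^t$ be obtained by redrawing each coordinate in $J$ from $q$, independently with probability $t$. Then $G(t)=E[(Y-h_T)g^*(X^t)]$. Since $g^*(X^t)$ depends only on $X_U$ and independent randomness, we may replace $Y$ by $h_U$. Hence $|G(t)|\le d$ on $[0,1]$.

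Products of the $\xi_i$ over distinct subsets are orthogonal, and $\|Y-h_T\|_2\le1$. Therefore
$$|a_r|^2\le\binom jr\kappa^r\le(e\kappa j/r)^r .$$
Set $t_0=(D/(e^3\kappa j))^{1/2}\le1$. For $r>D$ we get $|a_r|t_0^r\le e^{-r}$, and these terms sum to at most $e^{-D}\le\eta\le d$. So the part of $G$ of degree at most $D$ is bounded by $2d$ on $[0,t_0]$.

Markov's inequality states that a polynomial $P$ of degree at most $D$ satisfies $|P'(0)|\le(2D^2/t_0)\max_{[0,t_0]}|P|$ (Borwein and Erdélyi, 1995). Thus
$$|a_1|\le4D^2d/t_0\le18D^{3/2}d\sqrt{\kappa j}.$$
Now (4) gives $2j\eta\le20D^{3/2}d\sqrt{\kappa j}$, that is, $d^2\ge\gamma j$. ■

### 3.3 Polynomial Algorithms

Theorem 5 allows every criterion evaluation to be made in a dimension independent of $n$. Lemma 14 (Appendix A) provides finite classes $\mathcal H_r(t)$ that approximate every $\mathcal K$-noisy regression function $h_S$ with $|S|=r$ to accuracy $t$. Let $\hat R(S)$ be the smallest empirical error among the classifiers $\operatorname{sgn}\varphi(X_S)$ with $\varphi\in\mathcal H_{|S|}(\eta/8)$. We count arithmetic operations and evaluations of these fixed functions at unit cost.

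> **Algorithm 1: Bounded backward elimination**
>
> 1. Let $k$ be the bound on $|S^*|$ from Theorem 5, rounded up.
> 2. Choose $U$ minimizing $\hat R(U)$ among sets of size $\min(k,n)$.
> 3. Return $\{i\in U:\hat R(U\setminus\{i\})>\hat R(U)+\eta/2\}$.

With $k=n$, this is the method of Nilsson et al.

**Theorem 7** *Let $\mathcal K$ be overlapping, let $0<\alpha<1$, and put $H=\max_{r\le k}|\mathcal H_r(\eta/8)|$. The numbers $k$ and $H$ do not depend on $n$. If*
$$l\ge32\eta^{-2}\big(k\ln(n+1)+\ln(2H/\alpha)\big),$$
*then, for every $f\in\mathcal D(\mathcal K,n,\eta)$, Algorithm 1 returns $S^*$ with probability at least $1-\alpha$. It uses $O(kHl(n+1)^k)$ operations. If $\mathcal K$ is regular, then $k=\lceil\kappa/(4\eta^2)\rceil$ and $\ln H\le e^{C/\eta^2}$.*

**Proof** At most $H(n+1)^k$ classifiers are involved. By Hoeffding's inequality, with probability at least $1-\alpha$ every empirical error differs from its expectation by less than $\eta/8$. By Lemma 14 and (1) applied to $(X_S,Y)$, the best of these classifiers on $S$ has risk at most $R(S)+\eta/8$. So $|\hat R(S)-R(S)|<\eta/4$ whenever $|S|\le k$.

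Some candidate in step 2 contains $S^*$. By Lemma 4 its score is below $R^*+\eta/4$, while a set not containing $S^*$ scores above $R^*+3\eta/4$. Hence $U\supseteq S^*$. In step 3, the true increase in risk is at least $\eta$ for $i\in S^*$ and zero otherwise, and it is estimated with error less than $\eta/2$. The output is therefore $S^*$. The operation count is immediate, and the bound on $H$ follows from Lemma 14. ■

Knowledge of $\eta$ is unnecessary asymptotically. For fixed $n$, let $\eta_l\to0$ so slowly that the sample bound eventually holds with $\alpha=l^{-2}$. By the Borel–Cantelli lemma, the output is almost surely $S^*$ for all large $l$, for every $\mathcal K$-noisy distribution without ties.

There is also a gain if one counts only criterion evaluations, as Nilsson et al. do. By Lemma 4, deleting a block of features raises the risk exactly when the block meets $S^*$. Repeatedly halving such blocks, as in group testing, finds $S^*$ with $O(k\log n)$ evaluations in place of $n+1$. These evaluations are again high-dimensional.

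For regular noise, the coefficient of $\ln n$ in Theorem 7 is of order $\eta^{-4}$. To reduce it, we first screen the features by squared error. With $\gamma$ from Theorem 6, set
$$\mu_0=\frac\gamma4,\quad N=\lceil\log_2(1/\mu_0)\rceil,\quad\theta=\frac1{20N},\quad\mu_s=\mu_0(1+7\theta)^s,\quad m=\Big\lceil\frac2{\theta\mu_0}\Big\rceil .$$
On a given block of data, let $\hat b(S)$ be the smallest empirical squared error of a function in $\mathcal H_{|S|}(\theta\mu_0/20)$.

> **Algorithm 2: Screening followed by elimination**
>
> 1. Split the sample into $N+1$ equal blocks, and let $T_0=\emptyset$.
> 2. For $s=0,\dots,N-1$, use a fresh block to choose $J_s$ minimizing $\hat b(T_s\cup J)+(1+4\theta)\mu_s|J|$ over $J\subseteq[n]\setminus T_s$ with $|J|\le m$. Let $T_{s+1}=T_s\cup J_s$.
> 3. Run Algorithm 1 on the features in $T_N$, using the last block.

**Theorem 8** *Let $\mathcal K$ be regular, $0<\alpha<1$ and $D=\lceil\ln(1/\eta)\rceil$. If*
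$$l\ge C\eta^{-2}D^6\ln(n/\alpha)+\exp(C\eta^{-2}D^5),$$
*then, for every $f\in\mathcal D(\mathcal K,n,\eta)$, Algorithm 2 returns $S^*$ with probability at least $1-\alpha$. For fixed $\mathcal K$ and $\eta$, its running time is polynomial in $n$ and $l$.*

**Proof** By Lemma 15, with probability at least $1-\alpha/2$ the following holds in every round. Whenever $T_s\subseteq U\subseteq U'$ and $|U'\setminus T_s|\le m$,
$$\big|\hat b(U)-\hat b(U')-(b(U)-b(U'))\big|\le\theta\,(b(U)-b(U'))+\theta\mu_0|U'\setminus T_s|.\tag{5}$$
Assume this event, and put $r_s=2^{-s}/\mu_0$. We prove by induction that
$$b(T_s)-b(T_s\cup J)\le\mu_s(|J|+r_s)\quad\text{for all }J\subseteq[n]\setminus T_s.\tag{6}$$
For $s=0$ this follows from $b\le1=\mu_0r_0$.

Suppose (6) holds for $s$. Comparing $J_s$ with the empty set, and using (5) and (6), gives
$$(1+4\theta)\mu_s|J_s|\le(1+\theta)\mu_s(|J_s|+r_s)+\theta\mu_s|J_s|.$$
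Hence $\theta|J_s|\le(1+\theta)r_s/2$, and in particular $|J_s|\le m/2$.

Let $J$ be disjoint from $T_{s+1}$. If $|J|>1/\mu_0$, then (6) for $s+1$ is trivial. Otherwise $J_s\cup J$ was also a candidate in round $s$. Comparing it with $J_s$ and using (5), we obtain
$$\begin{aligned}(1-\theta)\big(b(T_{s+1})-b(T_{s+1}\cup J)\big)&\le(1+4\theta)\mu_s|J|+\theta\mu_s(|J|+|J_s|)\\&\le(1+5\theta)\mu_s(|J|+r_s/2).\end{aligned}$$
Since $(1+5\theta)/(1-\theta)\le1+7\theta$, the induction is complete.

At the end, $r_N\le1$ and $\mu_N\le e^{7/20}\mu_0<\gamma/2$. If $J=S^*\setminus T_N$ were nonempty, Theorem 6 and (6) would give
$$\gamma|J|\le\mu_N(|J|+1)<\gamma|J|.$$
So $T_N\supseteq S^*$.

The marginal distribution on $T_N$ is $\mathcal K$-noisy. It has no ties, since $g^*h_{T_N}=E[\,|h|\mid X_{T_N}]>0$. By Lemma 4 it has the same set $S^*$, with gap at least $\eta$. As $|T_N|\le Nm\le C\eta^{-2}D^5$, the last block is large enough for Theorem 7 with error probability $\alpha/2$. Finally, each round examines at most $(n+1)^m$ sets, using function classes whose sizes are bounded independently of $n$. ■

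## 4. The Limits of Feature Selection

We now show that the dependence on $\eta$ is essentially unavoidable. Fix distinct $p_+,p_-\in\mathcal K$. Put $\bar p=(p_++p_-)/2$ and write $p_\pm=\bar p\,(1\pm w)$, so that $|w|\le1$ and $\int w\bar p=0$.

For a probability law $\nu$ on $\{-1,+1\}^k$, define
$$F_\nu(x)=\sum_z\nu(z)\prod_{j=1}^kp_{z_j}(x_j).$$
To *plant* $\nu$ on a $k$-set $S$, let $P(Y=1)=\pi$. Given $Y=-1$, all features are independent with density $\bar p$. Given $Y=1$, the same holds except that the block $X_S$ has density $F_\nu$. The result is $\mathcal K$-noisy, and $\Delta_i=0$ outside $S$. For $\pi=1/2$ and $i\in S$,
$$\Delta_i=\tfrac12\big(\mathrm{TV}(F_\nu,\bar p^{\,k})-\mathrm{TV}(F_\nu^{-i},\bar p^{\,k-1})\big).\tag{7}$$
Here TV is total variation distance, $\bar p^{\,k}$ is the product density, and $F_\nu^{-i}$ is the marginal omitting feature $i$.

For each $\nu$, ties have positive probability for at most countably many $\pi$. Each argument below involves finitely many $\nu$, so we fix a common $\pi$ with no ties and $|\pi-1/2|\le\eta/4$. This changes each $\Delta_i$ by at most $\eta/2$. Thus, if (7) is at least $3\eta/2$ for all $i\in S$, the planted distribution belongs to $\mathcal D(\mathcal K,n,\eta)$ and has $S^*=S$. It is also strictly positive on $\{\bar p>0\}^n$.

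An *$(M,k)$ random code* is the empirical law of $M$ independent uniform words in $\{-1,+1\}^k$. As its length grows, its noisy output changes from nearly $\bar p^{\,k}$ to easily distinguishable over a window of width $O(\sqrt k)$. Somewhere in this window, every coordinate has a gap of order at least $k^{-1/2}$.

**Lemma 9** *For all sufficiently small $\eta$, there are $k\in[c\eta^{-2},C\eta^{-2}]$ and $M\ge e^{ck}$ such that, with probability at least $0.99$, an $(M,k)$ random code makes (7) at least $2\eta$ for every coordinate.*

**Proof** Let $z$ be a uniform sign and $X\sim p_z$. The variable $\ln(1+zw(X))$ has mean $I>0$, since $p_+\ne p_-$. Its variance $V$ is finite, since $u\ln^2u$ is bounded on $(0,2]$. Let $\iota_k$ be a sum of $k$ independent copies.

For fixed $M$, let $v(k)=E\,\mathrm{TV}(F_\nu,\bar p^{\,k})$. For every real $a$,
$$P(\iota_k>a)-Me^{-a}\le v(k)\le P(\iota_k>a)+\tfrac12\sqrt{e^a/M}.\tag{8}$$
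To see this, note that $F_\nu/\bar p^{\,k}$ is the average over codewords of $\ell_z(x)=\prod_j(1+z_jw(x_j))$. For the lower bound, consider the event that some codeword has $\ell_z>e^a$. It has probability at most $Me^{-a}$ under $\bar p^{\,k}$, and expected probability at least $P(\iota_k>a)$ under $F_\nu$.

For the upper bound, split $\ell_z$ according to whether it exceeds $e^a$. For each $x$ we have $E_z\ell_z(x)=1$, so the average of the small parts has variance at most $e^a/M$. The large parts have expected integral $P(\iota_k>a)$ against $\bar p^{\,k}$, and contribute at most twice this to the expected $L^1$ distance. This proves (8).

Fix $\beta\ge1$ with $8V/(I\beta)^2\le1/5$, and set
$$k_0=\lfloor(22\beta\eta)^{-2}\rfloor,\qquad M=\lceil e^{Ik_0}\rceil,\qquad k_\pm=k_0\pm\lceil\beta\sqrt{k_0}\rceil .$$
Apply (8) at $k_\pm$ with $a=I(k_0\pm\beta\sqrt{k_0}/2)$. For small $\eta$, Chebyshev's inequality gives $v(k_-)\le1/4$ and $v(k_+)\ge3/4$. So some $k\in(k_-,k_+]$ satisfies
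$$v(k)-v(k-1)\ge\frac1{5\beta\sqrt{k_0}}\ge4.4\eta.$$

The $k+1$ distances occurring in (7) have means $v(k)$ or $v(k-1)$. Changing one codeword changes each by at most $1/M$. By McDiarmid's inequality, all lie within $M^{-1/4}$ of their means, except with probability $2(k+1)e^{-2\sqrt M}$. Then (7) is at least $2.2\eta-M^{-1/4}\ge2\eta$. ■

### 4.1 Sample Size

A method *solves* a class if it returns $S^*$ with probability at least $2/3$ for every member. Randomized methods are allowed.

**Theorem 10** *Let $\mathcal K$ contain two distinct densities, let $\eta$ be sufficiently small, and let $n\ge C\eta^{-2}$. Then $\mathcal D(\mathcal K,n,\eta)$ contains a distribution with $|S^*|\ge c\eta^{-2}$. Every method that solves this class requires*
$$l\ge c\big(e^{c/\eta^2}+\eta^{-2}\ln n\big).$$

**Proof** The first claim follows from Lemma 9. For the second, plant the random code of that lemma on one of two distinct $k$-sets, chosen uniformly. Generate each example by first drawing a codeword index. Except with probability $l^2/(2M)$, the indices are distinct. On that event, after averaging over the code, all features are independent with density $\bar p$ and independent of the labels, whichever set was chosen. A method that solves the class therefore satisfies
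$$0.99\cdot\tfrac23\le\tfrac12+\frac{l^2}{2M},$$
and so $l\ge\sqrt M/2$.

Next take $k=1$ and $F_\nu=\bar p(1+aw)$, where $a=8\eta/\int|w|\bar p\le1$. Then (7) equals $2\eta$. Plant this on a uniformly chosen feature. The Kullback–Leibler divergence from the distribution with $a=0$ is at most $a^2$ per example. By Fano's inequality (Cover and Thomas, 2006), the success probability is at most $(la^2+\ln2)/\ln n$. For $n\ge8$ this gives $l\ge\ln n/(3a^2)$. Averaging the two bounds completes the proof. ■

The same construction shows that strict positivity alone cannot give a polynomial sample size.

**Proposition 11** *If $\mathcal K$ contains two mutually singular densities, then for large $n$ every method that solves $\mathcal D(\mathcal K,n,1/40)$ requires $l\ge\frac12\,2^{(n-1)/2}$. The same bound holds for the strictly positive distributions on $\{0,1\}^n$ with gap at least $1/40$.*

**Proof** Take $p_\pm$ mutually singular, $k=n-1$ and $M=2^k$. The distances in (7) are now those between empirical laws of codewords and uniform laws. The number of occurrences of a given word converges to a Poisson variable, with mean 1 at length $k$ and mean 2 at length $k-1$. Summing the deficits below the uniform law gives $v(k)\to e^{-1}$ and $v(k-1)\to2e^{-2}$.

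By the concentration bound in Lemma 9, all values of (7) approach $(e^{-1}-2e^{-2})/2>3/80$ simultaneously, in probability. The collision argument of Theorem 10 gives $l\ge\sqrt M/2$. For the last claim, let $p_\pm$ be the two point masses. ■

**Corollary 12** *Let $\mathcal K$ be compact in $L^1$. Suppose that the features are binary, or that each member of $\mathcal K$ is a Lebesgue density positive exactly on an interval. Then $\mathcal D(\mathcal K,n,\eta)$ can be solved with polynomial time and sample size for every fixed $\eta$ if and only if no two members of $\mathcal K$ are mutually singular.*

**Proof** By Theorem 7 and Proposition 11, it suffices to show that a family without a singular pair is overlapping. In the binary case, some symbol then has positive probability under every member.

In the interval case, let $u$ be the supremum of the left endpoints and $u'$ the infimum of the right endpoints. By compactness, one member vanishes below $u$ and one vanishes above $u'$. These are mutually singular unless $u<u'$. If $u<u'$, any density $q$ on $(u,u')$ shows that $\mathcal K$ is overlapping. ■

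### 4.2 Statistical Queries

A *statistical query method* with tolerance $\tau$ accesses the distribution only by submitting functions $\psi(x,y)\in[-1,1]$. For each, it receives an arbitrary number within $\tau$ of $E\psi(X,Y)$ (Kearns, 1998). Algorithm 1 can be run in this model with $H(n+1)^k$ queries of tolerance $\eta/9$. For regular noise, its exponent is optimal up to a constant factor.

**Theorem 13** *Let $\mathcal K$ contain two distinct densities and let $\eta$ be sufficiently small. For all sufficiently large $n$, a method that solves $\mathcal D(\mathcal K,n,\eta)$ with $Q$ queries of tolerance $\tau$ satisfies $Q/\tau^2\ge n^{c/\eta^2}$.*

**Proof** Take the random code $\nu$ of Lemma 9, and write $\hat\nu(A)=E_\nu\prod_{j\in A}z_j$. Choose a constant $c_1>0$ so small that, for $d=\lfloor c_1k\rfloor$, at most $M^{1/4}$ subsets of $[k]$ have size at most $d$. Put
$$\zeta=\sum_{1\le|A|\le d}|\hat\nu(A)|.$$
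Each summand has expectation at most $M^{-1/2}$. So we can fix a code that satisfies the conclusion of Lemma 9 and has $\zeta\le2M^{-1/4}\le\eta/2$.

Let $u_A$ be uniform on the words with $\prod_{j\in A}z_j=-\operatorname{sgn}\hat\nu(A)$. Among nonempty sets, $\hat u_A$ is nonzero only at $A$. Hence
$$\nu'=\frac{\nu+\sum_{1\le|A|\le d}|\hat\nu(A)|\,u_A}{1+\zeta}$$
has $\hat\nu'(A)=0$ for $1\le|A|\le d$. Also $\mathrm{TV}(\nu,\nu')\le\zeta$, so (7) remains at least $3\eta/2$.

Let $f_S$ be the result of planting $\nu'$ on $S$, and let $f_0$ be the distribution with $\bar p^{\,k}$ in place of $F_{\nu'}$. The functions $w_A=\prod_{j\in A}w(x_j)$ are orthogonal under $\bar p^{\,n}$ and have norms in $(0,1]$. Moreover $F_{\nu'}/\bar p^{\,k}=\sum_A\hat\nu'(A)w_A$.

For a query $\psi$, let $\psi_A$ be the inner product of $\psi(\cdot,1)$ with $w_A/\|w_A\|$. Then $\sum_A\psi_A^2\le1$, and Cauchy–Schwarz gives
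$$(E_{f_S}\psi-E_{f_0}\psi)^2\le2^k\sum_{A\subseteq S,\ |A|>d}\psi_A^2 .$$
For a uniform $k$-set $S$, the right side has mean at most $2^k(k/n)^{d+1}$.

Answer each query with $E_{f_0}\psi$ whenever this is allowed. Fix the random choices of the method, and consider its run when all answers have this form. That run makes at most $Q$ queries and has one output. The success probability over $S$ is therefore at most
$$Q\,2^k(k/n)^{d+1}\tau^{-2}+\binom nk^{-1}.$$
For this to reach $2/3$ with $n$ large, we need $Q/\tau^2\ge n^d$. Finally, $d\ge c\eta^{-2}$. ■

### 4.3 Related Work

The bounds (8) are standard soft-covering estimates, going back to Wyner (1975) and Han and Verdú (1993). The window of width $\sqrt k$ is known from second-order channel resolvability (Watanabe and Hayashi, 2014). Lemma 9 converts this window into a simultaneous lower bound on all feature gaps. The correction of low-order moments is due to Alon et al. (2003), and the query argument follows Blum et al. (1994). The usual hard instance, a parity, would give an exponent of only $O(\log(1/\eta))$ under Bernoulli noise, because noise shrinks its gap exponentially in its length.

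## 5. Conclusion

Strict positivity reduces MINIMAL-OPTIMAL to a few risk evaluations, but leaves its sample complexity exponential. Measurement noise on bounded signals removes this obstacle. At every fixed gap, it bounds the size of the optimal set and permits exact recovery in polynomial time from $O(\log n)$ samples. For regular noise, $\eta^{-2}$ is the exact order of the largest optimal set and of the statistical query exponent.

Three questions remain open. The sample bounds of Theorems 8 and 10 differ by powers of $\log(1/\eta)$, both in the coefficient of $\log n$ and in the exponent of the additive term. The computational lower bound covers only statistical query methods. Finally, we have not classified noise families whose members overlap pairwise but have no common overlap.

## Appendix A. Lemmas

The first lemma uses Maurey's sampling argument (see Pisier, 1981).

**Lemma 14** *Let $\mathcal K$ be compact in $L^1$, $r\ge0$ and $0<t\le1$. There is a finite class $\mathcal H_r(t)$ of $[-1,1]$-valued functions of $r$ features such that, for every $\mathcal K$-noisy distribution on $r$ features, some $\varphi\in\mathcal H_r(t)$ has $E|\varphi-h|\le t$. If $\mathcal K$ is regular, then $\ln|\mathcal H_r(t)|\le e^{C(r+1)}t^{-C}$.*

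**Proof** For $r=0$, take a grid of constants. Otherwise choose a finite $t/(4r)$-net $\mathcal N\subseteq\mathcal K$, and let $\Gamma'=\int\max_{p\in\mathcal N}p$. Replacing each conditional density by a nearest net point changes $f$ by at most $t/4$ in $L^1$. The result is a mixture of at most $2|\mathcal N|^r$ components, each of the form $1\{y=y_0\}\prod_jp_j(x_j)$.

Average $u=\lceil64(\Gamma')^{2r}/t^2\rceil$ independent components drawn from this mixture. The pointwise standard deviation is at most $u^{-1/2}\prod_j\max_{p\in\mathcal N}p(x_j)$, so the expected $L^1$ error is at most $2(\Gamma')^r/\sqrt u\le t/4$. Thus one of at most $(2|\mathcal N|^r)^u$ averages $\tilde f$ satisfies $\|f-\tilde f\|_1\le t/2$.

For each average, put $\varphi(x)=(\tilde f(x,1)-\tilde f(x,-1))/\tilde f(x)$, with $0/0=0$. For the average just found,
$$\int|\varphi-h|f(x)\,dx\le\int|\varphi|\,|f(x)-\tilde f(x)|\,dx+\int|\varphi\tilde f(x)-hf(x)|\,dx\le t.$$
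In the regular case, $\Gamma'\le\Gamma$ and we may take $\ln|\mathcal N|\le C_0(4r/t)^{C_0}$. This gives the size bound. ■

**Lemma 15** *Under the hypotheses of Theorem 8, inequality (5) holds in all rounds with probability at least $1-\alpha/2$.*

**Proof** Condition on $T_s$. Let $l'$ be the block size, and let $\hat L$ denote empirical squared error on the current block. For a function $\varphi(X_U)\in[-1,1]$, the variable $W=(Y-\varphi)^2-(Y-h_U)^2$ satisfies
$$|W|\le4,\qquad EW=\|\varphi-h_U\|_2^2,\qquad EW^2\le16\,EW.$$
For $\delta>0$, Bernstein's inequality therefore gives
$$P\big(|\hat L(\varphi)-\hat L(h_U)-EW|>\theta EW+\delta\big)\le2e^{-\theta\delta l'/38}.\tag{9}$$

Inequality (5) is trivial when $U=U'$. Fix any other pair, and put $u=|U'\setminus T_s|\ge1$ and $\delta=\theta\mu_0u/5$. Apply (9) to every candidate function on $U$, to every candidate function on $U'$, and to $h_U$ regarded as a function on $U'$. Suppose none of these deviations occurs.

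By Lemma 14, some candidate on $U$ has $\|\varphi-h_U\|_2^2\le\theta\mu_0/10$. Hence
$$-\delta\le\hat b(U)-\hat L(h_U)\le2\delta,$$
and the same holds for $U'$. Also, $\hat L(h_U)-\hat L(h_{U'})$ differs from $b(U)-b(U')$ by at most $\theta(b(U)-b(U'))+\delta$. The total additive error is at most $4\delta$, which proves (5) for this pair.

There are at most $(2n)^u$ pairs for each $u$. Let $H'$ be the largest size of a function class used. The failure probability in the round is at most
$$6H'\sum_{u\ge1}(2n)^u\exp(-\theta^2\mu_0ul'/190).$$
This is at most $\alpha/(2N)$ once $l'\ge C\theta^{-2}\mu_0^{-1}\ln(nH'N/\alpha)$.

We have $N\le CD$ and $\mu_0^{-1}\le C\eta^{-2}D^3$. All sets used have size at most $Nm\le C\eta^{-2}D^5$, so Lemma 14 gives $\ln H'\le\exp(C\eta^{-2}D^5)$. The sample size in Theorem 8 thus provides $N+1$ blocks of the required length. A union bound over the rounds completes the proof. ■
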